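# RANDOM CONVEX PROGRAMS WITH A SPARSE BENCHMARK: SAMPLE SIZE VERSUS COMPUTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random convex program in $d$ variables certifies its cost, up to a violation probability $\epsilon$, from about $d/\epsilon$ scenarios. Campi and Carè showed that about $q\ln(d/q)/\epsilon$ scenarios suffice for a solution with $q$ nonzero components, but their $L_1$ selection of the components need not yield a good cost. We ask how many scenarios are needed to certify a cost no larger than that of the best $q$-sparse robust solution when at most $T$ convex programs may be solved. The programs may be arbitrary and adaptively chosen, they are the only access to the compact optimization domain, and the returned solution may be dense. We prove that, in the worst case over convex problems and at any fixed confidence of at least $1/2$, the answer is
$$\frac{1+o(1)}{\epsilon}\,\max\Big\{d\,T^{-1/q},\ q\ln\frac dq\Big\},$$
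uniformly in $T$, as $q\to\infty$, $d/q\to\infty$, and $\epsilon\to0$. In this limit, ignoring sparsity is optimal among all methods that solve $e^{o(q)}$ programs, and the sample size of Campi and Carè is optimal when computation is unlimited. Under the randomized strong exponential time hypothesis, we prove a corresponding lower bound on running time for explicitly given linear programs.

**Key words.** random programs, scenario optimization, sparsity, sample complexity, oracle complexity, computational-statistical trade-offs

**AMS subject classifications.** 90C15, 90C25, 90C60, 68Q32

## 1. Introduction.

A decision $x\in\mathcal X\subseteq\mathbb R^d$ incurs a loss $L(x,\delta)$, where $\delta\in\Delta$ has an unknown distribution $\mathbb P$. We fix an integer $1\le q<d$ and call a vector *$q$-sparse* if it has at most $q$ nonzero components. A *problem* is a triple $(\mathcal X,L,\mathbb P)$ that satisfies the following assumption.

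ASSUMPTION 1. *The set $\mathcal X$ is convex and compact and contains a $q$-sparse point. The real-valued function $L(x,\delta)$ is convex in $x\in\mathbb R^d$ and measurable in $\delta$.*

Given independent scenarios $\delta^{(1)},\dots,\delta^{(N)}$ with distribution $\mathbb P$, the scenario approach [6, 8] solves
$$\min_{x\in\mathcal X}\ \max_{i=1,\dots,N}L(x,\delta^{(i)}).\tag{1.1}$$
If $N$ is slightly larger than $d/\epsilon$, then, with high confidence, the loss of the solution on a new scenario exceeds the optimal value with probability at most $\epsilon$.

**The use of sparsity.** To avoid the linear growth in $d$, Campi and Carè [7] select $q$ variables by $L_1$-regularization and solve (1.1) in those variables. They obtain the same certificate from about $q\ln(d/q)/\epsilon$ scenarios. They also point out that the selection is a heuristic replacement for a combinatorial search. Their theorem says that the certified cost is reliable, and leaves open whether it is good.

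The natural benchmark is the best robust cost achievable with $q$ variables,
$$L_q^\circ=\min_{x\in\mathcal X,\ x\ q\text{-sparse}}\ \operatorname*{ess\,sup}_{\delta}L(x,\delta).$$
The minimum is attained because the essential supremum is lower semicontinuous in $x$. We look for a pair $(\hat x,\hat L)$ with the following property.

GENERALIZATION PROPERTY 1. *$\hat x\in\mathcal X$, $\ \mathbb P\{L(\hat x,\delta)>\hat L\}\le\epsilon$, and $\hat L\le L_q^\circ$.*

The point $\hat x$ need not be sparse. Thus (1.1) achieves the property with one convex program and about $d/\epsilon$ scenarios. A search over all supports achieves it with $\binom dq$ programs and the sample size of [7]. The question is whether some other method combines little computation with few scenarios.

**The trade-off.** Let $N^*$ be the least number of scenarios with which the property can be guaranteed on all problems by solving at most $T$ convex programs, in the oracle model of section 2. Theorem 3.1 states that
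$$N^*=\frac{1+o(1)}{\epsilon}\,\max\Big\{d\,T^{-1/q},\ q\ln\frac dq\Big\}\tag{1.2}$$
as $q\to\infty$, $d/q\to\infty$, and $\epsilon\to0$, for any confidence between $1/2$ and $1-e^{-q}$. So dividing the classical sample size by $\lambda$ costs $((1+o(1))\lambda)^q$ convex programs, until the sample size of [7] is reached. After that, more computation brings no first-order gain. In particular, if $q/\ln d\to\infty$, polynomially many programs cannot save any fixed fraction of the scenarios, whatever regularizers they use.

Theorem 4.1 replaces the oracle by an explicit linear program, at the price of assuming the randomized strong exponential time hypothesis. One of its consequences concerns $\epsilon=1\%$ and $q\approx(\log_2d)^2$. There, (1.1) works with $(100+o(1))d$ scenarios and exhaustive search works with $O(\ln^3d)$, but no polynomial-time algorithm works with $99d$.

**Earlier work.** The bound of [8] is exact for the solution of a scenario program, and Calafiore [5] gives sharp bounds for broad classes of decision rules. These results do not exclude that another method does better. Smaller sample sizes are known under structural assumptions [20], with a margin [17], or when the certified cost may be raised [10], and better certificates are available when few support scenarios are observed [9]. None of these guarantees a sparse benchmark on all convex problems. A lower bound of order $q\ln(d/q)/\epsilon$, without the sharp constant, follows from the argument of [12].

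Trade-offs between data and computation have been studied in statistics; see, e.g., [11]. For sparse regression, the hardness results in [13, 14, 21] require a sparse output. Buhai, Ding, and Tiegel [3] allow dense outputs and give evidence, based on sparse principal component analysis, that about $q^2$ samples are needed. Blanc, Koch, Strassle, and Tan [1] derive trade-offs from worst-case assumptions for concept classes built from NP verifiers. We know of no earlier determination of the curve (1.2), even up to constants.

Several of our tools have precedents. Working on a random superset of the support is familiar from the learning of sparse parities [4, 16]. Running a learner on synthetic data that are legitimate only with small probability is the mechanism of [1], and Lemma 3.5 is a converse to Occam's razor in the spirit of [2]. Section 4 uses random codes and perfect hashing inside a monotone formula, ideas found in the work of Umans [19] and Marx [18], respectively.

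**Structure of the paper.** Section 2 defines the computational model and gives an algorithm. Section 3 proves (1.2) from three nonasymptotic bounds. Section 4 treats explicit linear programs.

## 2. Random convex optimization with a computational budget.

### 2.1. Methods with $T$ calls.

A *method* knows $d$, $q$, $\epsilon$, and a confidence parameter $\beta$. It receives the $N\ge1$ functions $L(\cdot,\delta^{(i)})$ in full, and it accesses $\mathcal X$ through a solver. In a *call*, it submits any lower semicontinuous convex function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. The solver returns the minimizer of $f$ over $\mathcal X$ with least Euclidean norm, or reports that $f\equiv+\infty$ on $\mathcal X$.

Calls may be adaptive and randomized, and all other computation is free. After at most $T\ge1$ calls, whatever the answers, the method returns $(\hat x,\hat L)$. Methods are assumed to be measurable.

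We denote by $N^*=N^*(d,q,\epsilon,\beta,T)$ the least $N$ for which some method achieves Generalization Property 1 on every problem *with confidence $1-\beta$*, that is, with probability at least $1-\beta$ over the scenarios and its own randomness.

*Example 1 (regularization).* Additional convex constraints can be imposed by setting $f=+\infty$ where they fail. The algorithm of [7], run on a grid of $G$ radii, therefore makes at most $G+1$ calls. Reweighted $L_1$ schemes, cross-validation over a grid, and greedy selection are also covered. ■

*Example 2 (standard oracles).* Linear optimization over $\mathcal X$ takes one call. So does projection onto $\mathcal X$, and hence so do membership and separation. ■

### 2.2. A screen-and-refine algorithm.

For $J\subseteq\{1,\dots,d\}$, *program $J$* is (1.1) with the additional constraints $x_j=0$, $j\notin J$. It takes one call. Its value is $+\infty$ if it is infeasible.

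**Screen-and-refine algorithm (SRA).** Choose integers $q<m\le d$ and $T_0\ge1$. Put $R=\binom mq$ and $K=\lfloor T_0/R\rfloor$.

(a) Draw $T_0$ independent, uniformly distributed sets of $m$ variables. Solve the corresponding programs and rank them by increasing value.

(b) For each of the first $K$ sets, solve the programs of all its subsets of size $q$.

(c) Pick one of the first $K+1$ programs of (a) uniformly at random. Among this program and those of (b), return the solution and the value of one with least value.

Since $R\ge2$, we have $K+1\le T_0$. The number of calls is at most $T_0+KR\le2T_0$.

Simply returning the best program of (a) would require a union bound over $T_0$ programs of dimension $m$, which is too costly when the two terms in (1.2) are comparable. SRA avoids it. If few sets meet the benchmark, all of them can be refined. If many do, a random one is unlikely to have overfitted.

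## 3. Theory: Sample complexity results.

**Notation.** We write
$$\bar\epsilon=\ln\frac1{1-\epsilon},\qquad \Psi(m)=\sum_{i=0}^{m}\binom Ni\epsilon^i(1-\epsilon)^{N-i},\qquad \kappa_B=\frac{B}{e\,(B!)^{1/B}}.$$
Stirling's bounds give $(e\sqrt B)^{-1/B}\le\kappa_B\le1$, so $\kappa_B\to1$. Inequalities between vectors, and maxima of vectors, are componentwise.

The lower bounds use nonnegative losses and need only the requirement
$$\hat x\in\mathcal X,\qquad \mathbb P\{L(\hat x,\delta)>\Gamma L_q^\circ\}\le\epsilon,\tag{3.1}$$
where $\Gamma\ge1$ is an arbitrary integer. For such losses, Generalization Property 1 implies (3.1).

**Main result.**

THEOREM 3.1. *For every $\eta>0$ there is a constant $C_\eta$ with the following property. If $q\ge C_\eta$, $d\ge C_\eta q$, $0<\epsilon\le1/C_\eta$, and $e^{-q}\le\beta\le1/2$, then, for every $T\ge1$,*
$$(1-\eta)\frac z\epsilon\le N^*\le(1+\eta)\frac z\epsilon,\qquad z:=\max\Big\{d\,T^{-1/q},\ q\ln\frac dq\Big\}.$$

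The theorem follows from three bounds that hold for all $\epsilon,\beta\in(0,1)$.

THEOREM 3.2. *On every problem, SRA fails to achieve Generalization Property 1 with probability at most*
$$\exp\Big(-T_0\Big(\frac{m-q}{d}\Big)^q\Big)+\binom mq\Psi(m)+\binom dq\Psi(q).\tag{3.2}$$

THEOREM 3.3. *Suppose that a method with $T$ calls achieves (3.1) with confidence $1-\beta$ on all problems in which $\mathcal X\subseteq[0,1]^d$ is a polytope and the loss is linear with independent nonnegative coefficients. Then, for every divisor $B$ of $q$,*
$$\bar\epsilon N\ge\kappa_B\,d\Big(\frac{1-\beta}{T+1}\Big)^{1/q}-q.\tag{3.3}$$

THEOREM 3.4. *Let $m$ be an integer with $q<m\le d$ and $H:=\lfloor(d/m)^q/(4d)\rfloor\ge1$. If a method, with any number of calls, achieves (3.1) with confidence $1-\beta$ on all problems with nonnegative loss, then*
$$\bar\epsilon N\ge\Big(1-\frac qm\Big)\ln\big((1-\beta)H\big).\tag{3.4}$$

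We comment on the scope of these results and then prove them.

REMARK 3.1 (role of the domain). *The bound (3.3) also holds, with $T+1$ in place of $T$, when the domain is the known cube and the losses are accessible only through a solver. Suppose that a call minimizes a lower semicontinuous convex function $\Phi$ of $x$ and the $N$ losses, nondecreasing in the losses, and that the method works whichever minimizer is returned. Given a problem of Theorem 3.3 with loss $b^Tx$, run the method on*
$$L'(x,\delta)=b(\delta)^Tx+\rho\operatorname{dist}(x,\mathcal X),\qquad\rho\ge\max_\delta\|b(\delta)\|_2.$$
*The coefficients used in the proof are bounded, so $\rho$ exists. Each call is simulated by minimizing over $x'\in\mathcal X$ the convex function*
$$\min_{x\in[0,1]^d}\Phi\big(x,\ (b(\delta^{(i)})^Tx+\rho\|x-x'\|_2)_{i\le N}\big).$$
*One more call projects $\hat x$ onto $\mathcal X$. The linear loss of the projection is at most $L'(\hat x,\delta)$, and the benchmark for $L'$ is at most the original one.*

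REMARK 3.2 (role of accuracy). *For $B=1$, the proof of Theorem 3.3 uses coefficients in $\{0,1\}$ and has $L_q^\circ=0$. It remains valid if the cost may exceed the benchmark by any amount smaller than $1/(d(d+1))$. The bound with $\kappa_1=1/e$ therefore needs only polynomial accuracy. We make no claim for coarse tolerances, where margin bounds such as those of [17] apply.*

### 3.1. The upper bound.

We use the theorem of Campi and Garatti [8, Theorem 1 and section 2.1] in the following form. Let $\mathcal Y$ be a fixed nonempty compact convex set of dimension at most $m$. Let $x_{\mathcal Y}$ and $L_{\mathcal Y}$ be the least-norm solution and the value of (1.1) over $\mathcal Y$. Then
$$\mathbb P^N\big\{\mathbb P\{L(x_{\mathcal Y},\delta)>L_{\mathcal Y}\}>\epsilon\big\}\le\Psi(m).\tag{3.5}$$
This is their result for the epigraphic program, written in the affine hull of $\mathcal Y$, which has at most $m+1$ variables.

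*Proof of Theorem 3.2.* Let $x^\circ$ attain $L_q^\circ$, and let $I$ be a set of $q$ variables that contains its support. Almost surely, every program $J\supseteq I$ has value at most $L^\circ_q$. A random set of size $m$ contains $I$ with probability at least $((m-q)/d)^q$. So the first term of (3.2) bounds the probability that no set in (a) contains $I$.

Suppose that some set does. If it is among the first $K$, then program $I$ is solved in (b). Otherwise, each of the first $K+1$ programs has value at most $L_q^\circ$. In both cases $\hat L\le L_q^\circ$, and the returned program is feasible.

Call a feasible program *bad* if the loss of its solution exceeds its value with probability greater than $\epsilon$. By (3.5), the expected number of bad programs in (a) is at most $T_0\Psi(m)$. The program picked in (c) is therefore bad with probability at most
$$\frac{T_0\Psi(m)}{K+1}\le R\,\Psi(m).$$
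Finally, as in [7], the probability that some program of size $q$ is bad is at most $\binom dq\Psi(q)$. □

### 3.2. From generalization to sparsity.

We first show that a method that generalizes from few scenarios can find nearly sparse points of $\mathcal X$ without any real data. To obtain the sharp constant, we record the size of each component on $B$ scales.

**Patterns.** Fix integers $B,D\ge1$ and put $\Lambda=\Gamma Dq+1$. Let $\theta_0=\omega(0)=0$ and
$$\theta_\ell=\Lambda^{\ell-B},\qquad \omega(\ell)=\sum_{i=1}^{\ell}\frac1{B-i+1},\qquad\ell=1,\dots,B.$$
Exchanging sums shows that $\sum_{\ell=1}^B\omega(\ell)=B$.

A *pattern* is a vector $c\in\{0,\dots,B\}^d$. Its point and its weight are
$$y(c)=(\theta_{c_1},\dots,\theta_{c_d}),\qquad W(c)=\sum_{j=1}^d\omega(c_j).$$
The weight is monotone in $c$, and the weight of a maximum of patterns is at most the sum of their weights. Put
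$$M=\bar\epsilon N+q.$$
A pattern is *light* if $W(c)\le M$ and *heavy* otherwise. It is *admissible* if it is $q$-sparse and $W(c)\le q$. For $x\in[0,1]^d$, let $c(x)$ be the largest pattern $c$ with $y(c)\le Dx$.

**Synthetic scenarios.** Under $\mathbb P_0$, let $\delta=(\delta_1,\dots,\delta_d)$ have independent exponential components of mean $N$. Set
$$L(x,\delta)=b(\delta)^Tx,\qquad b_j(\delta)=\begin{cases}1/\theta_\ell&\text{if }\omega(\ell-1)<\delta_j\le\omega(\ell),\\0&\text{if }\delta_j>\omega(B).\end{cases}\tag{3.6}$$
Say that $\delta$ *hits* $c$ if $\delta_j\le\omega(c_j)$ for some $j$. Let $\mathbb P_c$ be $\mathbb P_0$ conditioned on not hitting $c$. Under $\mathbb P_c$, the variables $\delta_j-\omega(c_j)$ are again independent exponentials of mean $N$.

LEMMA 3.5. *Let $c^\circ$ be admissible and let $y(c^\circ)\in\mathcal X\subseteq[0,1]^d$. Suppose that a procedure achieves (3.1) with confidence $1-\beta$ on the problem $(\mathcal X,L,\mathbb P_{c^\circ})$. If it is given $N$ scenarios from $\mathbb P_0$ instead, then, with probability at least $(1-\beta)e^{-q}$, it returns $\hat x\in\mathcal X$ with $c(\hat x)$ light.*

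*Proof.* If $\delta$ does not hit $c^\circ$, each of the at most $q$ nonzero terms of $b(\delta)^Ty(c^\circ)$ is at most $1/\Lambda$. Under $\mathbb P_{c^\circ}$ we thus have $\Gamma L_q^\circ\le\Gamma q/\Lambda<1/D$.

Let $\hat x$ satisfy (3.1), and put $c=c(\hat x)$. If $\delta$ hits $c$, then $L(\hat x,\delta)\ge b(\delta)^Ty(c)/D\ge1/D$. Hence
$$\epsilon\ge\mathbb P_{c^\circ}\{\delta\text{ hits }c\}=1-\exp\Big(-\frac1N\sum_j\big(\omega(c_j)-\omega(c_j^\circ)\big)_+\Big)\ge1-e^{-(W(c)-q)/N}.$$
This gives $W(c)\le M$.

The event in the statement therefore has probability at least $1-\beta$ when the scenarios come from $\mathbb P_{c^\circ}$. Under $\mathbb P_0^N$, no scenario hits $c^\circ$ with probability $e^{-W(c^\circ)}\ge e^{-q}$, and the conditional law given this event is $\mathbb P_{c^\circ}^N$. □

A *random pattern of multiplicity $r$* is generated as follows. For each level $\ell=1,\dots,B$, draw $r$ coordinates uniformly, with all $rB$ draws independent. Give each coordinate the highest level at which it was drawn, and level $0$ if it was never drawn.

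LEMMA 3.6. *A random pattern $c^\circ$ of multiplicity $r$ is $rB$-sparse and has weight at most $rB$. For every fixed light pattern $c$,*
$$\Pr\{c^\circ\le c\}\le\Big(\frac{M}{e\kappa_Bd}\Big)^{rB}.\tag{3.7}$$

*Proof.* The first claims follow from the construction and $\sum_\ell\omega(\ell)=B$. Let $m_\ell=|\{j:c_j\ge\ell\}|$. Then
$$\Pr\{c^\circ\le c\}=\prod_{\ell=1}^B\Big(\frac{m_\ell}d\Big)^r,\qquad \sum_{\ell=1}^B\frac{m_\ell}{B-\ell+1}=W(c)\le M.$$
The arithmetic-geometric mean inequality gives $\prod_\ell m_\ell\le B!\,(M/B)^B=(M/(e\kappa_B))^B$. □

### 3.3. The computational lower bound.

Take $D=d(d+1)$. If no pattern is heavy, then $M\ge d\,\omega(B)\ge d$ and (3.3) holds. Otherwise, define the polytopes
$$\mathcal X_0=\operatorname{conv}\bigcup_{c\text{ heavy}}\{x:\ y(c)/d\le x\le\mathbf 1\},\qquad\mathcal X(c^\circ)=\operatorname{conv}\big(\mathcal X_0\cup\{y(c^\circ)\}\big).$$
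By Carathéodory's theorem, each $x\in\mathcal X_0$ is a convex combination of at most $d+1$ points of the boxes. These points are nonnegative, and one has coefficient at least $1/(d+1)$. Therefore
$$c(x)\text{ is heavy for every }x\in\mathcal X_0.\tag{3.8}$$

The next lemma limits what a single convex program can reveal about the added vertex.

LEMMA 3.7. *For every convex set $\mathcal C$ disjoint from $\mathcal X_0$, there is a light pattern $c$ such that $\mathcal X(c^\circ)\cap\mathcal C\ne\emptyset$ implies $c^\circ\le c$.*

*Proof.* Consider all patterns $c^\circ$ for which $\mathcal X(c^\circ)$ meets $\mathcal C$. If there are none, take $c=0$. Otherwise let $c$ be their maximum. For each $j$, choose one of them, $c^j$, with $c^j_j=c_j$, together with a point
$$z^j=t_jy(c^j)+(1-t_j)x^j\in\mathcal C,\qquad x^j\in\mathcal X_0,\quad t_j\in[0,1].$$
Disjointness gives $t_j>0$.

Average the points $z^j$ with weights proportional to $1/t_j$. The result lies in $\mathcal C$. All the $y(c^j)$ receive the same coefficient, so the result is also a convex combination of $x^1,\dots,x^d$ and
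$$\bar y=\frac1d\sum_{j=1}^dy(c^j).$$
Now $y(c)/d\le\bar y\le\mathbf 1$. If $c$ were heavy, then $\bar y\in\mathcal X_0$, and the average would lie in $\mathcal C\cap\mathcal X_0$. So $c$ is light. □

*Proof of Theorem 3.3.* Draw a random pattern $c^\circ$ of multiplicity $q/B$. It is admissible. Run the method on the domain $\mathcal X(c^\circ)$, with scenarios drawn from $\mathbb P_0$ independently of $c^\circ$. Let $E$ be the event that $\hat x\in\mathcal X(c^\circ)$ and $c(\hat x)$ is light. Lemma 3.5, applied to each value of $c^\circ$, gives
$$\Pr(E)\ge(1-\beta)e^{-q}.\tag{3.9}$$

Now fix the scenarios and the randomness of the method, and consider a reference run on the domain $\mathcal X_0$. This run does not depend on $c^\circ$. To a call $f$ with answer $x^*$, associate the set of points that the solver would prefer,
$$\mathcal C=\{x:f(x)<f(x^*)\}\cup\{x:f(x)\le f(x^*),\ \|x\|_2<\|x^*\|_2\}.$$
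To an infeasible call, associate $\mathcal C=\{x:f(x)<\infty\}$. In either case $\mathcal C$ is convex and disjoint from $\mathcal X_0$. If it is also disjoint from $\mathcal X(c^\circ)\supseteq\mathcal X_0$, the call has the same answer on both domains. To the output $\hat x_0$ of the reference run, associate the convex set $\{\hat x_0\}\setminus\mathcal X_0$.

Suppose that $\mathcal X(c^\circ)$ meets none of these sets, of which there are at most $T+1$. By induction on the calls, the actual run coincides with the reference run. Its output then lies either in $\mathcal X_0$ or outside $\mathcal X(c^\circ)$, and by (3.8) the event $E$ does not occur.

Lemmas 3.7 and 3.6 now give
$$\Pr(E)\le(T+1)\Big(\frac M{e\kappa_Bd}\Big)^q.$$
Comparison with (3.9) yields $M\ge\kappa_Bd\,((1-\beta)/(T+1))^{1/q}$, which is (3.3). □

### 3.4. The statistical lower bound.

A dense output could hedge among many sparse candidates. We choose the candidates so that hedging fails.

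*Proof of Theorem 3.4.* Draw independent uniform $q$-subsets $I_1,\dots,I_H$ of $\{1,\dots,d\}$. A fixed set $J$ of size $j\le m$ contains at least $j+1$ of them with probability at most
$$\big(H(m/d)^q\big)^{j+1}\le(4d)^{-j-1}.$$
There are at most $d^j$ such sets, and $\sum_{j\ge1}d^j(4d)^{-j-1}<1$. We may therefore fix $I_1,\dots,I_H$ so that every $J$ with $|J|\le m$ contains at most $|J|$ of them.

For any such $J$, the family $(I_h:I_h\subseteq J)$ satisfies Hall's condition, as one sees by applying this property to the union of a subfamily. It thus has distinct representatives. Let $v_h\in\mathbb R^d$ have indeterminate entries on $I_h$ and zeros elsewhere. The representatives select a minor of the matrix $(v_h)_{I_h\subseteq J}$ that uses all its columns and is a nonzero polynomial. Choose positive entries at which none of these finitely many polynomials vanishes. Then
$$\text{the vectors }v_h\text{ with }I_h\subseteq J\text{ are linearly independent whenever }|J|\le m.\tag{3.10}$$
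In particular, the $v_h$ are distinct. Let $\mathcal X=\operatorname{conv}\{v_1,\dots,v_H\}$.

Fix $a>\bar\epsilon$. A scenario is a pair of sets $A\subseteq\{1,\dots,H\}$ and $Z\subseteq\{1,\dots,d\}$. Under the distribution $\mathbb Q$, each index belongs to $A$ with probability $1-e^{-a}$ and each coordinate belongs to $Z$ with probability $1-e^{-a/(m-q)}$, all independently. Say that $h$ *survives* if $h\notin A$ and $I_h\cap Z=\emptyset$. This has probability $e^{-am/(m-q)}$.

Let $L(x,\delta)$ be the distance from $x$ to the convex hull of the surviving $v_h$, with $L\equiv1$ if none survives. Let $\mathbb Q_h$ be $\mathbb Q$ conditioned on the survival of $h$. Under $\mathbb Q_h$ we have $L_q^\circ=0$.

We claim that every $x\in\mathcal X\setminus\{v_h\}$ has positive loss with $\mathbb Q_h$-probability at least $1-e^{-a}>\epsilon$. Let $J$ be the support of $x$.

- If $|J|>m$, the loss is positive whenever $Z$ meets $J\setminus I_h$, a set with more than $m-q$ elements.
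- If $|J|\le m$, positivity implies that a convex representation of $x$ uses only vectors $v_i$ with $I_i\subseteq J$. By (3.10), the representation is unique. It uses some $i\ne h$, and the loss is positive whenever $i\in A$.

This proves the claim. Under $\mathbb Q_h^N$, the method must therefore return $v_h$ with probability at least $1-\beta$. Under $\mathbb Q^N$, it does so with probability at least $(1-\beta)e^{-Nam/(m-q)}$. Since $\mathcal X$ and $L$ do not depend on $h$ and these $H$ events are disjoint,
$$H(1-\beta)e^{-Nam/(m-q)}\le1.$$
Letting $a\downarrow\bar\epsilon$ gives (3.4). □

### 3.5. Matching the bounds.

*Proof of Theorem 3.1.* It suffices to show that $\epsilon N^*/z\to1$ along every sequence of parameters with $q\to\infty$, $d/q\to\infty$, $\epsilon\to0$, and $e^{-q}\le\beta\le1/2$. Along such a sequence, $q=o(z)$ and $\bar\epsilon/\epsilon\to1$.

Since $(1-\beta)/(T+1)\ge1/(4T)$, Theorem 3.3 with $B=q$ gives
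$$\bar\epsilon N^*\ge(1-o(1))\,d\,T^{-1/q}-o(z).$$
In Theorem 3.4, take $m=\lceil q\ln(d/q)\rceil$. Then $q/m\to0$. Also $\ln d=\ln q+\ln(d/q)=o(q\ln(d/q))$, so $\ln H=(1-o(1))\,q\ln(d/q)$. The two bounds together give $\epsilon N^*\ge(1-o(1))z$.

For the converse, fix $\zeta>0$ and put
$$m=\lceil(1+2\zeta)z\rceil,\qquad N=\lceil(1+3\zeta)z/\epsilon\rceil,\qquad\mu=\epsilon N.$$
The Chernoff bound $\Psi(s)\le e^{-\mu}(e\mu/s)^s$, valid for $1\le s\le\mu$, gives eventually
$$\Psi(m)\le e^{-\gamma z},\qquad\Psi(q)\le e^{-(1+3\zeta)z+o(z)},$$
where $\gamma>0$ depends only on $\zeta$.

If $m\ge d$, solve (1.1) with one call. By (3.5), the failure probability is at most $\Psi(m)=o(e^{-q})$.

If $m<d$, then $T\ge2$. Run SRA with $T_0=\lfloor T/2\rfloor\ge T/3$. Eventually $m-q\ge(1+\zeta)dT^{-1/q}$, so the first term of (3.2) is at most $\exp(-(1+\zeta)^q/3)$. Moreover,
$$\binom mq\le\Big(\frac{em}q\Big)^q=e^{o(z)},\qquad\binom dq\le e^{z+q}.$$
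All three terms of (3.2) are thus $o(e^{-q})$.

In both cases the failure probability is eventually below $\beta$. Since $\zeta$ is arbitrary, the proof is complete. □

REMARK 3.3 (comparison with [7]). *Take $d=2000$, $q=20$, $\epsilon=1\%$, and $\beta=10^{-10}$. According to Table 3.1 of [7], program (1.1) requires $229735$ scenarios, while a $20$-sparse solution is certified with $19506$. By (3.3) with $B=20$, a method that also guarantees the benchmark cost from $19506$ scenarios must be allowed more than $10^{18}$ calls. The table below lists other budgets. This is consistent with the theorem of [7], which makes no assertion about $L^\circ_q$.*

TABLE 3.1. *Lower bound (3.3) on $N$, rounded down, for the parameters of Remark 3.3.*

| $T$ | $1$ | $10^2$ | $10^6$ | $10^9$ | $10^{12}$ |
|---|---|---|---|---|---|
| $N\ge$ | 168000 | 137000 | 86000 | 60000 | 42000 |

## 4. Explicit linear programs.

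An algorithm that reads a description of $\mathcal X$ might do better than one that only calls a solver. This section gives a conditional lower bound for such algorithms.

A problem is *explicit* if
$$\mathcal X=\{x\in[0,1]^d:\ Fx+Gt\le g\text{ for some }t\},\qquad L(x,\delta)=b(\delta)^Tx,$$
where $F,G,g$ are rational and $b(\delta)$ is rational and nonnegative. Then (1.1) is a linear program. An algorithm receives $F,G,g,q,\epsilon$ and the vectors $b(\delta^{(i)})$. Let $\sigma$ be the bit length of this input. We measure the saving in scenarios by
$$\lambda=\frac d{\bar\epsilon N+q}=\frac dM.$$

We use the randomized form of the strong exponential time hypothesis of Impagliazzo and Paturi [15].

ASSUMPTION 2. *For every $\zeta>0$ there is a $w$ such that satisfiability of formulas with $n$ variables and clauses of width at most $w$ has no bounded-error randomized algorithm with running time $O(2^{(1-\zeta)n})$.*

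A *regime* is a sequence of parameters $(d,q,N,\epsilon)$, indexed by $k$ and with $\epsilon$ rational, that can be computed from $k$ in time $2^{o(k)}$ and satisfies
$$\liminf\lambda>1,\qquad\ln(dN)=o(k),\qquad q\log_2(e\lambda)=(1+o(1))k.\tag{4.1}$$
Since $\lambda\le d$, these conditions imply $q\to\infty$.

THEOREM 4.1. *Suppose that Assumption 2 holds. Fix a regime and constants $\eta\in(0,1)$, $\alpha\ge1$, and $\Gamma\ge1$. No randomized algorithm with worst-case running time $\lambda^{(1-\eta)q}\sigma^\alpha$ achieves (3.1) with confidence $1/2$ on all explicit problems with the parameters of the regime.*

REMARK 4.1 (tightness). *Suppose also that $\epsilon\to0$ and $q\ln d=o(\epsilon N)$. The proof of Theorem 3.1 shows that SRA succeeds with $\lambda^{(1+o(1))q}$ calls. Each call is a linear program followed by a least-norm problem, and takes polynomial time. In these regimes the exponent of Theorem 4.1 is optimal.*

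REMARK 4.2 (saving one percent). *Take $\epsilon=1\%$, $d=2^{\lceil\sqrt q\rceil}$, and $N=99d$. Then $\lambda\to1/(99\bar\epsilon)>1$, and taking $q$ asymptotically proportional to $k$, with the factor dictated by (4.1), gives a regime. This proves the claim made in the introduction.*

*Proof of Theorem 4.1.* Suppose that such an algorithm exists. By (4.1), there is a rational $\zeta\in(0,1/4)$ such that, for all large $k$,
$$e^q\lambda^{(1-\eta)q}\le(e\lambda)^{(1-4\zeta)q}=2^{(1-4\zeta+o(1))k}.\tag{4.2}$$
Fix $B$ with $\kappa_B\ge e^{-\zeta/2}$.

Let $w$ be arbitrary, and let $\varphi$ be a formula with $n$ variables and distinct clauses of width at most $w$. Use the parameters of index $k=\lceil n/(1-\zeta)\rceil$. After padding, split the variables into $C$ blocks of $\nu=\lceil n/C\rceil$ bits, where the constant $C$ is chosen at the end. Identify the assignments of a block with $U=\{0,\dots,2^\nu-1\}$, and put
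$$s=\lceil d\log_2(B+1)\rceil+4.$$

*Step 1: a monotone test for short lists.* For $\mathcal L\subseteq U$, let $\mathcal F(\mathcal L)$ be the following statement.

> For each $p$ among the first $\nu s^2$ primes there are residues $a_1,\dots,a_C$ modulo $p$ such that each clause can be satisfied by giving every block $i$ that it involves a value $u_i\in\mathcal L$ with $u_i\equiv a_i\pmod p$.

If $(u_1,\dots,u_C)$ satisfies $\varphi$, then $\mathcal F(\{u_1,\dots,u_C\})$ is true.

Conversely, suppose that $\mathcal F(\mathcal L)$ is true and $|\mathcal L|<s$. The product of the positive differences of elements of $\mathcal L$ is less than $2^{\nu s^2}$, so one of the primes does not divide it. Modulo this prime, the elements of $\mathcal L$ are distinct. All clauses then use the same value for each block, and $\varphi$ is satisfiable.

Write $\mathcal F$ as a tree with layers AND, OR, AND, OR, AND. The layers range over primes, residue vectors, clauses, tuples from $U$ that satisfy the clause and have the prescribed residues, and entries of a tuple. The leaves are statements "$u\in\mathcal L$." The primes are at most polynomial in $\nu s=2^{o(k)}$, and a clause involves at most $w$ blocks. Hence the number of nodes is
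$$S\le2^{wk/C+o(k)}.$$
We use the construction of section 3.2 with $D=S^2$.

*Step 2: a code.* Let $r=\lfloor q/(BC)\rfloor$. Draw independent random patterns $c^u$, $u\in U$, of multiplicity $r$. By (3.7), a fixed light pattern dominates $c^u$ with probability at most $\pi:=(e\kappa_B\lambda)^{-rB}$.

The choice of $B$ gives $\ln(e\kappa_B\lambda)\ge(1-\zeta/2)\ln(e\lambda)$. For large $k$, therefore,
$$\log_2\frac1\pi\ge\Big(1-\frac\zeta2-o(1)\Big)\frac kC\ge\nu+1.$$
The probability that some light pattern dominates $c^u$ for $s$ different values of $u$ is then at most
$$(B+1)^d(2^\nu\pi)^s\le(B+1)^d\,2^{-s}\le\frac1{16}.\tag{4.3}$$
For $x\in\mathbb R^d$, put $\mathcal L(x)=\{u:y(c^u)\le Dx\}$. On the cube, this is the set of $u$ with $c^u\le c(x)$.

*Step 3: the domain.* Introduce a variable $t_v\ge0$ for each node $v$ of the tree. Let $\mathcal X_\varphi$ be the set of $x\in[0,1]^d$ for which the following system has a solution:
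$$\begin{aligned}
&t_v=1&&\text{at the root},\\
&t_{v'}\ge t_v&&\text{for each child }v'\text{ of an AND node }v,\\
&\textstyle\sum_{v'\text{ child of }v}t_{v'}\ge t_v&&\text{at an OR node }v,\\
&x\ge t_v\,y(c^u)&&\text{at a leaf }v\text{ labeled }u.
\end{aligned}$$

If $x\in\mathcal X_\varphi$, then $\mathcal F(\mathcal L(x))$ is true. To see this, descend from the root, keeping all children of an AND node and a child with largest $t$ of an OR node. There are two OR layers, so every leaf reached has $t_v\ge S^{-2}=1/D$. Its label therefore belongs to $\mathcal L(x)$.

If $(u_1,\dots,u_C)$ satisfies $\varphi$, then $c^\circ=\max_ic^{u_i}$ is admissible, because $CrB\le q$. Moreover $y(c^\circ)\in\mathcal X_\varphi$: take $t_v$ to be the truth value of node $v$ for the list $\{u_1,\dots,u_C\}$.

*Step 4: deciding satisfiability.* Run the assumed algorithm $\lceil10e^q\rceil$ times on $\mathcal X_\varphi$, each time with $N$ new coefficient vectors (3.6) drawn under $\mathbb P_0$. Accept if some output satisfies both $|\mathcal L(\hat x)|<s$ and $\mathcal F(\mathcal L(\hat x))$. By Step 1, an unsatisfiable formula is never accepted.

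Let $\varphi$ be satisfiable, and fix a code outside the event in (4.3). By Step 3 and Lemma 3.5, each run returns, with probability at least $e^{-q}/2$, a point $\hat x\in\mathcal X_\varphi$ with $c(\hat x)$ light. Such a point passes both tests. All runs fail with probability at most $e^{-5}$.

Each coefficient takes only $B+1$ values, and $2^{O(k)}$ coefficients are drawn in all. Rounding their probabilities to $O(k)$ bits changes the joint law by at most $1/10$ in total variation. The acceptance probability is thus at least $1-1/16-e^{-5}-1/10>2/3$.

*Step 5: running time.* The numbers $\theta_\ell$ have $O(k)$ bits. Building an input, running the algorithm once, and testing its output takes time at most
$$\lambda^{(1-\eta)q}\,2^{\alpha'wk/C+o(k)},$$
where $\alpha'$ depends only on $\alpha$. Choose $C\ge\alpha'w/\zeta$. By (4.2), the total time is at most
$$2^{(1-3\zeta+o(1))k}\le2^{(1-2\zeta+o(1))n}.$$
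Since $\zeta$ does not depend on $w$, this contradicts Assumption 2. □

## 5. Concluding remarks.

The sample sizes of [8] and [7] are the two ends of the curve (1.2). In the limit of Theorem 3.1, each is optimal in its range of computational budgets, including the leading constant, and SRA is optimal in between.

The results are worst-case statements. They are compatible with the good performance of $L_1$-regularization on particular problems. They show that, when $q$ is much larger than $\ln d$, convexity and the existence of a good sparse solution do not by themselves let polynomially many convex programs guarantee the benchmark cost from appreciably fewer scenarios. Such a guarantee needs more, for instance a margin or a condition on the distribution.

We have not determined the leading constant for all budgets when $q$ or $\epsilon$ is fixed. It also remains open whether Theorem 4.1 holds for linear programs without auxiliary variables.
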